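# The Cost of the Whittle Integral: Frontiers, Audits, and Factorials

Claude

*Autonomous unpublished manuscript*

Brown and Smith (2013) bound the value of a bandit superprocess by its Whittle integral, which they compute with a parametric "frontier algorithm." How slow can this algorithm be? Can another method do better? We answer these questions for clusters of $k$ targets, each containing oil, gas, or nothing, and each drilled at most once. We allow any joint distribution of outcomes, given as a table, and fix any rational discount factor in $(0,1)$. Such a cluster has at most $4^k$ states, but we show that the frontier algorithm needs $(k!)^{1+o(1)}$ iterations in the worst case, even when all targets have the same rewards. Under the strong exponential time hypothesis, no algorithm can lower the exponent when the integral for two such clusters is required to $O(k\log k)$ bits. In contrast, the optimal value that this integral bounds can be found exactly in time $2^{O(k)}$ on the same instances. The proofs use a cluster that randomly audits the order in which its wells are drilled. For two general acyclic clusters, we show that computing the integral to polynomially many bits is #P-hard.

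*Subject classifications:* dynamic programming; bandit superprocesses; parametric linear programming; computational complexity.

## 1. Introduction

Our starting point is a question that Brown and Smith (2013) left open in their study of oil and gas exploration in the North Sea. They group drilling targets into clusters and find the value of each cluster as a piecewise linear function of a retirement payment. The Whittle integral combines these functions into an upper bound on the value of exploring independent clusters with a single rig. How many pieces can these functions have? Must we find all of the pieces to evaluate the integral?

These calculations limit the size of the clusters that one can use, and they account for most of the run time in Brown and Smith's largest experiments. Even so, their frontier algorithm used far fewer iterations than there were states: 4,935 iterations for a nine-target cluster with 262,144 states. They show that the number of states bounds the number of iterations when every state has a dominant action. Otherwise they prove only finite termination, noting that related methods have both exponential and strongly polynomial worst cases.

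One might expect a polynomial bound for drilling problems. The horizon is logarithmic in the number of states, the reward from a well depends only on its own outcome, and the state does not record the order of drilling. We show that there is no such bound. Our results hold for every fixed rational discount factor in $(0,1)$ and concern clusters of $k$ three-outcome targets with an arbitrary tabulated joint distribution.

- The worst-case number of pieces, and of frontier iterations, is $(k!)^{1+o(1)}$. In terms of the number of states $|X|=4^k$, this is $|X|^{(1/2+o(1))\log_2\log_2|X|}$. This result is unconditional.
- The frontier algorithm is essentially optimal at high precision. Under the strong exponential time hypothesis, no method evaluates the Whittle integral of two clusters to within $k^{-18k}$ in time $(k!)^{1-\zeta}$ times a polynomial in the input length, for any $\zeta>0$. This includes methods that never list the pieces.

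The two-cluster problem itself has at most $16^k$ states. Thus, under this hypothesis, the bound is harder to compute than the value it bounds.

Intuitively, we make the optimal order of drilling encode the digits of the retirement value. The difficulty is that the state holds only $2k$ bits, whereas an order takes about $k\log_2 k$ bits. We have the state keep a small random sample of past choices. The sample gives unbiased estimates of what has been forgotten, and we scale the payoffs so that, at the retirement values of interest, the decision maker (DM) cannot profit from the sampling error.

### 1.1. Literature Review

Three lines of work are relevant. The first concerns bandit superprocesses. The integral originates with Whittle (1980). Brown and Smith (2013) identified it as a general upper bound, showed that it is at least as tight as the Lagrangian bound, and introduced the frontier algorithm. Hadfield-Menell and Russell (2015) expressed the same bound as the value of a related multiarmed bandit. Chawla et al. (2024) developed an undiscounted analogue, and Bowers et al. (2025) obtained approximation algorithms from an ex ante relaxation. Known hardness results in this area, such as that of Fu et al. (2023), concern optimal policies with many alternatives. We know of no earlier lower bound for computing the integral itself.

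The second concerns parametric optimization. Murty (1980) showed that parametric linear programs can have exponentially many pieces. Carstensen (1983) proved a superpolynomial lower bound for parametric shortest paths, which Etessami et al. (2008) transferred to Markov decision processes (MDPs) with two objectives. Melekopoglou and Condon (1994) gave exponential examples for simple policy iteration rules, whereas Ye (2011) proved strongly polynomial bounds for other rules at a fixed discount factor. Recently, Kaul and Végh (2026) showed that value curves of MDP linear programs can require exponentially many pieces even to approximate, when the discount factor is part of the input. These lower bounds are obtained by designing a transition graph. In a drilling cluster the graph is fixed and shallow, and all transitions must come from one joint distribution, so those constructions do not apply. We do borrow a familiar device from this literature, the use of lines tangent to a parabola.

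The third concerns conditional time bounds. We use the hypotheses of Impagliazzo and Paturi (2001). Lokshtanov et al. (2018) developed lower bounds of the form $2^{\Omega(k\log k)}$ for other problems by encoding solutions in permutations. Our audits are in the spirit of games against nature (Papadimitriou 1985) and of spot checks in interactive proofs.

### 1.2. Outline

Section 2 gives the model and main results, and §3 proves the upper bounds. In §4 we show how to embed a class of games in drilling clusters. We construct the audit game in §5 and use it in §6 to prove the lower bound for all algorithms. Appendix A treats general clusters.

## 2. Drilling Clusters and the Whittle Integral

### 2.1. The Basic Model

We fix a rational discount factor $\delta\in(0,1)$ and write $\beta=1-\delta$. Constants in $O(\cdot)$ may depend on $\delta$.

A *drilling cluster* has $k$ targets with outcomes $\omega_j\in\{\text{oil},\text{gas},\text{dry}\}$. A target is *wet* if it is not dry. The input lists the $3^k$ joint probabilities $P(\omega)$ and the rewards $r_j(\omega_j)$ as rational numbers. The state $x$ records the outcomes of the drilled targets, and $x^\circ$ is the initial state. We ignore states of probability zero. With retirement value $M\ge0$, the value function is

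$$
\phi(x,M)=\max\Big\{M,\ \max_{j\text{ undrilled}}\mathbb E\big[r_j(\omega_j)+\delta\,\phi(x\cup(j,\omega_j),M)\,\big|\,x\big]\Big\}.
$$

The value of a fixed policy is affine in $M$ with slope in $[0,1]$, so $\phi(x,\cdot)$ is convex and piecewise linear. We count its pieces on $[0,\infty)$.

For a cluster $\mathcal A$, write $\phi_{\mathcal A}(M)=\phi(x^\circ,M)$. The *Whittle integral* of $N$ clusters is

$$
W(\mathcal A_1,\dots,\mathcal A_N)=B-\int_0^B\prod_{i=1}^N\phi_{\mathcal A_i}'(M)\,dM,\tag{1}
$$

where $B\geq 0$ is large enough that $\phi_{\mathcal A_i}(B)=B$ for all $i$. If the clusters are independent and the DM drills one well per period, then $W$ is an upper bound on the optimal value (Brown and Smith 2013, Proposition 4.2).

The *frontier algorithm* (their Algorithm 1 and Proposition A.1) maintains a stationary policy that is optimal in every state for the current $M$. It starts with a large $M$ and immediate retirement. Call an action *improving* if taking it once and then following the current policy gives the same value at $M$ as the current policy, but a strictly smaller slope. In each iteration, the algorithm lowers $M$, possibly by zero, until some action is improving. Every state with an improving action then switches to one such action, chosen arbitrarily. The algorithm stops when $M$ reaches zero.

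### 2.2. Main Results

Our hard instances all have the following *standard rewards* at every target:

$$
r_j(\text{oil})=2-\delta,\qquad r_j(\text{gas})=\delta,\qquad r_j(\text{dry})=-1.
$$

**Proposition 2.1 (The Worst Case of the Frontier Algorithm).**

(i) *For every drilling cluster with $k$ targets, each $\phi(x,\cdot)$ has at most $3^k k!$ pieces, and the frontier algorithm makes at most $k^2 12^k k!$ iterations.*

(ii) *For all large $k$, there is a drilling cluster with $k$ targets, standard rewards, and probabilities of $O(k\log k)$ bits for which the number of pieces of $\phi(x^\circ,\cdot)$ is at least $k!/(\log k)^{O(k)}$. The same lower bound holds for the number of iterations, however ties are broken.*

The *exponential time hypothesis* (ETH) implies that 3-SAT on $n$ variables cannot be decided in time $2^{o(n)}$. The *strong* hypothesis (SETH) says that for every $\zeta>0$ there is a $q$ such that $q$-SAT cannot be decided in time $O(2^{(1-\zeta)n})$. We consider deterministic algorithms and let $I$ denote the input length.

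**Proposition 2.2 (The Complexity of the Whittle Integral).**

(i) *For any number of drilling clusters, the largest having $k$ targets, $W$ can be computed to within $2^{-b}$ in time $k!\cdot\mathrm{poly}(I,b)$.*

(ii) *Consider computing $W$ to within $k^{-18k}$ for two drilling clusters with $k$ targets each. Under SETH, this cannot be done in time $(k!)^{1-\zeta}\,\mathrm{poly}(I)$ for any fixed $\zeta>0$. Under ETH, it cannot be done in time $(k!)^{o(1)}\,\mathrm{poly}(I)$. Both statements hold for standard rewards and $I=2^{O(k)}$.*

We make two remarks before turning to the proofs.

(i) Since $I\ge3^k$, backward induction over at most $16^k$ states solves the two-cluster problem exactly in time $\mathrm{poly}(I)$. ETH therefore suffices to separate the cost of the bound from the cost of the optimal value.

(ii) High precision is essential to part (ii). As we show in §3, accuracy $h$ can be attained by solving $\lceil B/h\rceil$ dynamic programs per cluster. However, some power of $1/h$ is unavoidable. Taking $h=k^{-18k}$ in part (ii) shows that, under SETH, no method attains accuracy $h$ in time $h^{-1/20}\,\mathrm{poly}(I)$, even with standard rewards.

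## 3. Upper Bounds

**Proof of Proposition 2.1(i).** Let $n_d$ be the largest number of pieces at a state with $d$ undrilled targets, so $n_0=1$. The value of drilling a given target is a constant plus a positive combination of at most three value functions, so it has at most $3n_{d-1}-2$ pieces. A maximum of convex piecewise linear functions has no more pieces than these functions have in total. Thus $n_d\le1+d(3n_{d-1}-2)\le3d\,n_{d-1}$, and $n_d\le3^dd!$.

Consider the first switch made at a given value of $M$. The old policy is optimal on an interval to the right of $M$. The new policy is optimal at $M$ and has a smaller slope in some state. Hence $M$ is a breakpoint for that state, and switches occur at no more than $4^k3^kk!$ distinct values of $M$.

Now fix one such value. Once all states with fewer than $d$ undrilled targets have stopped switching, the slopes of the actions at a state with $d$ undrilled targets remain fixed. That state has at most $k+1$ actions, including retirement. It moves to a smaller slope in every iteration until it has no improving action, so it stops within $k$ further iterations. There are therefore at most $k^2$ iterations at each value of $M$. □

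**Proof of Proposition 2.2(i).** Under any policy, the slope and intercept at a state, multiplied by the probability of that state, are sums of at most $k3^k$ terms of the form $\delta^tP(\omega)$ or $\delta^tP(\omega)r_j(\omega_j)$ with $t\le k$. All slopes and breakpoints therefore have length $\mathrm{poly}(I)$. Because $12^k=\mathrm{poly}(I)$, the frontier algorithm finds them in time $k!\cdot\mathrm{poly}(I)$. The integrand in (1) is constant on each of at most $N3^kk!$ intervals. We sort the breakpoints and add the areas, rounding each to $b+O(\log(N3^kk!))$ binary places. □

For a coarser answer, take $B$ to be a multiple of $h$. Solve each cluster at $M=0,h,\dots,B-h$, and let $g_j$ be the product of the slopes of the optimal policies at $M=jh$. Set $g_{B/h}=1$. By convexity, the integrand in (1) lies between $g_j$ and $g_{j+1}$ on $(jh,(j+1)h)$. Therefore $B-h\sum_{j<B/h}g_j$ lies in $[W,W+h]$ and is itself a valid upper bound.

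## 4. Embedding Games in Drilling Clusters

To prove the lower bounds, we would like to forbid some drilling orders and to make payments that depend on the whole state. A drilling cluster permits neither directly. In this section, we obtain both by perturbing the probabilities.

### 4.1. Coin Games

A *pattern* $y$ assigns a sign $\pm1$ to each target in some subset of the $k$ targets. We write $|y|$ for the size of this subset and $y'\supseteq y$ if $y'$ extends $y$. A *strategy* selects all targets, one at a time and without repetition, as a deterministic function of the signs seen so far. The target selected at step $t$ receives an independent fair sign $\xi_t$. We let $Y_t$ denote the pattern after $t$ steps.

A *coin game* of length $T<k$ has two ingredients.

- Some patterns with sizes between $1$ and $T$ are *forbidden*. All other patterns are *allowed*. A strategy is *admissible* if it never reaches a forbidden pattern, and we assume that such a strategy exists.
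- Some steps $t\le T$ are *payment steps*. Each has a *meter* $j_t$, a target that appears in every allowed pattern of size $t$ and in no allowed pattern of size $t-1$. At this step the player receives $f_t(Y_{t-1},M)$, where each $f_t(y,\cdot)$ is affine.

The value $\Gamma(M)$ is the largest expected total payment, undiscounted, over admissible strategies.

### 4.2. The Embedding

**Lemma 4.1 (Embedding a Coin Game).** *There is a rational $c\in(0,1)$, depending only on $\delta$, with the following property. Given a coin game whose payment coefficients are at most $F\ge1$ in absolute value, and given $0<\varepsilon\le c^k/F$, there is a drilling cluster with $k$ targets and standard rewards such that*

$$
\phi(x^\circ,M)=\max\{M,\ v(M)+\varepsilon\Gamma(M)\}\qquad\text{for all }M\ge0.\tag{2}
$$

*Here $v$ is affine and depends only on $k$ and $\delta$. Moreover, $\phi(x^\circ,M)>M$ for $M\le1/16$, and $\phi(x^\circ,M)=M$ for $M\ge1/\beta$. For rational data, the cluster can be computed in polynomial time from $\varepsilon$ and the tables describing the game.*

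The idea is to start from a distribution under which the DM drills until the first dry hole and is indifferent among all orders. The perturbation then decides the order. Dry outcomes supply enough freedom to adjust the probability of each wet pattern separately.

**Proof.** Identify oil with $+1$ and gas with $-1$, so a wet target with sign $\xi$ pays $1+\beta\xi$. Let

$$
p=\beta/8,\qquad\lambda=\beta M,\qquad\alpha=2-\delta(1+\lambda).
$$

*Step 1: A reference distribution.* Under $P_0$, with probability $1/2$ all targets are wet. Otherwise, each is wet independently with probability $p$. Wet targets have independent fair signs. Every outcome has probability at least $\frac12(p/2)^k$. The probability that the outcome agrees with a given pattern of size $t$ is $2^{-t}w_t$, where $w_t=(1+p^t)/2$.

The expected reward from an undrilled target is $p$ in the initial state and $2p-1$ after any dry hole. After $t\ge1$ wet wells and no dry hole, it is $2w_{t+1}/w_t-1\in[1-2p,1]$.

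*Step 2: The perturbation.* We define a weight $u$ on patterns. An allowed pattern whose size $t$ is a payment step has the form $y\cup(j_t,\xi)$. Writing $f_t(y,M)=f^0+f^1M$, give this pattern the weight $u_0+\xi u_1$, where

$$
u_0=-\frac{f^1}{\delta\beta},\qquad u_1=\frac{f^0-(2-\delta)u_0}{\beta}.
$$

These choices give

$$
\alpha u_0+\beta u_1=f_t(y,M).\tag{3}
$$

All other allowed patterns have weight zero. Let $U=O(F)$, with $U\geq 1$, bound these weights in absolute value. Give every forbidden pattern the weight $-K$, where $K=7kU2^k/\beta$. Set

$$
\pi(y)=2^{-|y|}\big(w_{|y|}+\varepsilon\,\delta^{1-|y|}u(y)\big).
$$

Identify each outcome $\omega$ with the pattern formed by its wet targets, and define

$$
P(y)=\sum_{y'\supseteq y}(-1)^{|y'|-|y|}\pi(y').
$$

By inclusion–exclusion, $\sum_{y'\supseteq y}P(y')=\pi(y)$. In particular, $P$ has total mass $\pi(\varnothing)=1$. Since $\sum_{y'}2^{-|y'|}=2^k$, we have $|P(y)-P_0(y)|\le\varepsilon K(2/\delta)^k$. For small enough $c$, this is at most $(p/20)P_0(y)$. Then $P$ is a probability distribution, and $\pi(y)$ is the probability that the outcome agrees with $y$. These formulas can be evaluated in polynomial time.

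*Step 3: The form of an optimal policy.* The perturbation changes each conditional probability by a relative amount of at most $2(p/20)/(1-p/20)\le p/8$. Rewards are at most 2 in absolute value, so each expected reward in Step 1 changes by at most $p/4$.

Retiring at time $\tau$ is worth $\delta^\tau M=M-\sum_{t<\tau}\delta^t\lambda$. Thus the value of a policy is $M$ plus the expected discounted sum of its rewards, each reduced by $\lambda$. If $\lambda\ge1-4p$, this sum, for any policy that drills, is at most

$$
\Big(\frac{5p}{4}-1+4p\Big)+\frac{\delta}{\beta}\cdot\frac{17p}{4}=p-\frac{15}{32}<0.
$$

Hence $\phi(x^\circ,M)=M$ in this range, which includes $M\ge1/\beta$. If $M\le1/16$, then $\lambda\le p/2<3p/4$, so drilling once is strictly better than retiring.

Now suppose $\lambda\le1-4p$. After a dry hole, all current and future expected rewards are negative, so it is optimal to retire. After one or more wet wells and no dry hole, every undrilled target has expected reward at least $1-9p/4>\lambda$, so it is optimal to continue. An optimal policy therefore either retires at once or follows some strategy until it finds a dry hole or exhausts the targets.

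*Step 4: The value of a strategy.* Consider such a policy, for any $M\ge0$. Selecting target $j$ at pattern $y$ contributes

$$
\delta^{|y|}\Big[\sum_{\xi=\pm1}(2+\beta\xi)\,\pi\big(y\cup(j,\xi)\big)-(1+\lambda)\pi(y)\Big]
$$

to its value in excess of $M$. Sum this over the strategy's decision tree. A pattern $y$ of size $1\le t<k$ that is reached with last sign $\xi$ appears through the term $\delta^{t-1}(\alpha+\beta\xi)\pi(y)$. The tree has $2^t$ nodes at depth $t$, half with each last sign, so the terms involving $w_t$ are the same for all strategies. Since $u$ vanishes at sizes $0$ and $k$, the value is

$$
v(M)+\varepsilon\,\mathbb E\sum_{t=1}^{k-1}u(Y_t)(\alpha+\beta\xi_t),\tag{4}
$$

where the expectation is taken in the coin game and $v$ is as stated. For an admissible strategy, (3) shows that this expectation equals the expected total payment.

For $0\le\lambda\le1$, we have $\beta\le\alpha+\beta\xi\le3$. The expectation in (4) is then at least $-3kU$ for an admissible strategy. Any other strategy reaches a forbidden pattern with probability at least $2^{-k}$, so its expectation is at most $3kU-2^{-k}\beta K=-4kU$. With Step 3, this proves (2) for $\lambda\le1-4p$. For larger $\lambda$, no policy is worth more than $M$, so both sides of (2) equal $M$. □

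## 5. The Audit Game

We now construct a coin game in which a factorial number of drilling orders are optimal, each for a different retirement value.

### 5.1. Pools, Checksums, and Audits

Fix an integer $q\ge1$ and let $k$ be large. Constants may now depend on $q$. Let $L$ be the power of two with $(\log_2k)^2\le L<2(\log_2k)^2$, and let

$$
m=\left\lfloor\frac{k-4}{L+1+q\log_2L+2q\lceil\log_2k\rceil}\right\rfloor.
$$

Then $Lm=k-O(k/\log k)$ and $\log m=\log k-O(\log\log k)$, so

$$
L\log_2m!=k\log_2k-O(k\log\log k).\tag{5}
$$

We arrange the targets as follows, leaving any surplus unused.

- There is an *opening group* of three targets.
- There are $L$ *pools*, each containing $m$ targets labeled $0,\dots,m-1$.
- Each round $\rho=1,\dots,m$ has one meter and $q$ *audit blocks*. A block consists of $\log_2L$ single targets, called *coins*, and $\lceil\log_2m\rceil$ *pairs*. The members of a pair are labeled 0 and 1.
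- There is one final meter.

Each pool, coin, pair, and meter counts as a group. The *checksum* of a pool in a pattern is the sum, modulo $m$, of the labels of its targets that appear in the pattern. The signs of a block's coins, read as a binary number, *name* one of the $L$ pools.

The game follows a schedule that lists one group per step. The opening group comes first. Each round then lists pools $1,\dots,L$, the round's meter, and the round's audit blocks, with each block's coins before its pairs. The final meter comes last. The length $T$ of this schedule is less than $k$.

A pattern of size $t$, with $1\leq t\le T$, is allowed if three conditions hold:

(a) It contains as many targets from each group as the first $t$ steps prescribe.

(b) If step $t$ is the $i$th pair of a block, the label of the member present is the $i$th binary digit of the checksum of the pool named by that block.

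(c) Its opening target belongs to a specified nonempty set of permitted openings.

An admissible strategy thus follows the schedule. It chooses a permitted opening and chooses freely within the pools, and all of its other moves are forced. After the pool choices of a round are made, each audit selects a pool uniformly at random and records its current checksum permanently in the state.

### 5.2. Scores and Estimates

Let $a_{\rho\ell}$ be the checksum of pool $\ell$ after round $\rho$. Put

$$
H=m^L,\qquad\Lambda=128LH^2,\qquad R=\Lambda^m\le k^{2k}2^{O(k)},
$$

and define the *scores*

$$
s_\rho=\Lambda^{\rho-1}\sum_{\ell=1}^Lm^{\ell-1}a_{\rho\ell},\qquad S=\sum_{\rho=1}^ms_\rho.
$$

The integer $S\in[0,R]$ determines all of the checksums. Differences of successive checksums determine the order used in each pool. Hence $S$ has exactly $(m!)^L$ possible values, and each is attained with certainty by a strategy that fixes the orders in advance.

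If the first audit of round $\rho$ names pool $\ell$, define the estimate

$$
\hat s_\rho=L\Lambda^{\rho-1}m^{\ell-1}a_{\rho\ell}.
$$

Given the history before that audit, $\hat s_\rho$ has mean $s_\rho$. Finally, define the *charge*

$$
C=\sum_{\rho=1}^m\Big(\frac{s_\rho^2}{2}+s_\rho\sum_{i<\rho}\hat s_i\Big).
$$

At the meter of round $\rho$, the pattern determines $s_\rho$ through the current checksums. It determines every earlier $\hat s_i$ through the audit records. We can therefore pay any linear combination of $S$ and $C$ in installments, with coefficients that depend on the opening. We apply the same formulas to all allowed patterns and pay zero at forbidden ones. Any recorded number is less than $2m$, so $s_\rho$ and $\sum_{i<\rho}\hat s_i$ are always at most $R$.

With exact records, $C$ would equal $S^2/2$. With sampled records, the DM sees the estimation errors and can adapt later choices to them. The next lemma shows that adapting always raises the expected charge above $(\mathbb ES)^2/2$.

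**Lemma 5.1 (The Audit Inequality).** *For an admissible strategy, let $\mu=\mathbb ES$ and $d=\mathbb EC-\mu^2/2$. If $S$ is constant, then $d=0$. Otherwise $d\ge\gamma$, where $\gamma=2^{-k-3}$.*

**Proof.** Let $Z_\rho=\sum_{i<\rho}(s_i-\hat s_i)$. Then $\mathbb EZ_\rho=0$ and $C=S^2/2-\sum_\rho s_\rho Z_\rho$. Let $s'_\rho$ and $S'$ be the scores in an independent play of the same strategy. Since $\mathbb E[s'_\rho Z_\rho]=0$,

$$
d=\mathbb E\Big[\frac{(S-S')^2}{4}-\sum_{i=1}^m(s_i-s'_i)Z_i\Big].\tag{6}
$$

If $S=S'$, all of the scores agree and the expression in brackets is zero. This proves the first claim.

If $S\ne S'$, let $\rho$ be the last round with $s_\rho\ne s'_\rho$. For every $i$, we have $|s_i-s'_i|\le H\Lambda^{i-1}$ and $|s_i-\hat s_i|\le LH\Lambda^{i-1}$, and hence $|Z_i|\le2LH\Lambda^{i-2}$. It follows that

$$
|S-S'|\ge\Lambda^{\rho-1}-2H\Lambda^{\rho-2}\ge\tfrac12\Lambda^{\rho-1}
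$$

and

$$
\Big|\sum_{i\le\rho}(s_i-s'_i)Z_i\Big|\le4LH^2\Lambda^{2\rho-3}=\frac{\Lambda^{2\rho-2}}{32}\le\frac{(S-S')^2}{8}.
$$

Substituting in (6) gives $d\ge\mathbb E(S-S')^2/8\ge\Pr(S\ne S')/8$. Every value taken by $S$ has probability at least $2^{-k}$. If $S$ is not constant, conditioning on $S'$ therefore gives $\Pr(S\ne S')\ge2^{-k}$. □

### 5.3. Counting the Pieces

**Proof of Proposition 2.1(ii).** Take $q=1$ and permit one opening. Let $\theta=16RM$, and let the total payment be $\theta S-C$. An admissible strategy earns

$$
\theta\mu-\frac{\mu^2}{2}-d=\frac{\theta^2}{2}-\frac{(\theta-\mu)^2}{2}-d.
$$

Let $\sigma$ be any of the $(m!)^L$ possible values of $S$. At $\theta=\sigma$, Lemma 5.1 shows that the optimal strategies are exactly those with $S\equiv\sigma$. There are finitely many strategies, so $\Gamma$ is affine near $M=\sigma/(16R)$, with slope $16R\sigma$. These slopes are distinct, and all of these points lie in $[0,1/16]$.

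Apply Lemma 4.1 with $F=16R^2$ and $\varepsilon=c^k/F$. The resulting value function equals $v+\varepsilon\Gamma$ on $[0,1/16]$, so it has at least $(m!)^L$ pieces. By (5), this is at least $k!/(\log k)^{O(k)}$. The probabilities have a common denominator of size $2^{O(k\log k)}$. Each piece requires a different policy, so the frontier algorithm makes at least $(m!)^L-1$ iterations. □

## 6. A Lower Bound for Every Algorithm

Having many pieces does not by itself make a function hard to integrate. To prove Proposition 2.2(ii), we first show that three Whittle integrals decide whether two clusters have the same value function. We then show that this comparison is hard.

### 6.1. Comparing Two Clusters

For any clusters $\mathcal A$ and $\mathcal B$, equation (1) gives

$$
\Delta\equiv2W(\mathcal A,\mathcal B)-W(\mathcal A,\mathcal A)-W(\mathcal B,\mathcal B)=\int_0^B\big(\phi'_{\mathcal A}(M)-\phi'_{\mathcal B}(M)\big)^2\,dM.\tag{7}
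$$

This is a form of the classical identity between the energy distance and Cramér's distance (see Székely and Rizzo 2013). The two value functions agree at $B$, so the Cauchy–Schwarz inequality yields

$$
\Delta\ge\frac1B\max_{0\le M\le B}\big(\phi_{\mathcal A}(M)-\phi_{\mathcal B}(M)\big)^2.\tag{8}
$$

### 6.2. Encoding a Formula

Let $\psi$ be a formula in conjunctive normal form with $n$ variables and at most $q$ literals per clause. Suppose $n\le L\lfloor\log_2m!\rfloor$. Assign at most $\lfloor\log_2m!\rfloor$ variables to each pool. An order for a pool specifies values for its variables through the low-order bits of the order's lexicographic rank. Every truth assignment arises from some choice of orders.

Say that a pool is *exposed* if, for some $i\le q$, the $i$th audit names it in every round. The records then determine the entire order used in that pool. Let $\mathcal E$ be the event that some clause has all of its variables in exposed pools and is false. The pattern at the final meter determines whether $\mathcal E$ has occurred.

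If $S$ is constant, the strategy encodes a single truth assignment. If this assignment satisfies $\psi$, then $\Pr(\mathcal E)=0$. Otherwise some clause is false, and some sequence of signs exposes the at most $q$ pools involved, so $\Pr(\mathcal E)\ge2^{-k}$.

A strategy with nonconstant $S$ may escape detection by reacting to the audits. We will offer two alternative openings, one of which is always at least as good for such a strategy. Let

$$
\kappa=\gamma/R^2,\qquad\eta=\kappa\gamma/2,\qquad o_1=0,\qquad o_2=\kappa R.
$$

With $\theta=16RM$ as before, the total payment after opening $e$ is

$$
\begin{cases}
\theta\big((1-\kappa)S+o_e\big)-(1-\kappa)^2C-(1-\kappa)o_eS-o_e^2/2,&e=1,2,\\[2pt]
\theta S-C+\eta-2^k\mathbf 1_{\mathcal E},&e=3.
\end{cases}
$$

Terms not involving $S$ or $C$ are paid at the final meter. Game $\mathcal A$ permits all three openings, and game $\mathcal B$ permits only the first two.

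**Lemma 6.1 (Testing Satisfiability).** *If $\psi$ is unsatisfiable, then $\Gamma_{\mathcal A}=\Gamma_{\mathcal B}$ everywhere. If $\psi$ is satisfiable, then $\Gamma_{\mathcal A}(M)\ge\Gamma_{\mathcal B}(M)+\eta$ for some $M\in[0,1/16]$.*

**Proof.** We can change the opening of a strategy and retain its later choices without changing $\mu$, $d$, or $\Pr(\mathcal E)$. Let $\mu_e=(1-\kappa)\mu+o_e$. The expected payments under the three openings are

$$
G_e=\theta\mu_e-\frac{\mu_e^2}{2}-(1-\kappa)^2d\quad(e=1,2),\qquad G_3=\theta\mu-\frac{\mu^2}{2}-d+\eta-2^k\Pr(\mathcal E).
$$

Since $d\ge0$, we have $\Gamma_{\mathcal B}\le\theta^2/2$. If $\psi$ is satisfiable, fix orders that encode a satisfying assignment, and let $\sigma$ be their score. At $\theta=\sigma$, the third opening earns $\sigma^2/2+\eta$. This proves the second claim.

Now suppose $\psi$ is unsatisfiable, and take any admissible strategy and any $\theta$. Give $\mu_1$ and $\mu_2$ the weights $1-\mu/R$ and $\mu/R$. Their weighted mean is $\mu$ and their variance is at most $\kappa^2R^2/4$. Averaging $G_1$ and $G_2$ with these weights gives

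$$
\max\{G_1,G_2\}\ge\theta\mu-\frac{\mu^2}{2}-\frac{\kappa^2R^2}{8}-(1-\kappa)^2d.
$$

Since $1-(1-\kappa)^2\ge\kappa$ and $\eta+\kappa^2R^2/8\le\kappa\gamma$,

$$
\max\{G_1,G_2\}-G_3\ge\kappa d+2^k\Pr(\mathcal E)-\kappa\gamma.
$$

If $S$ is not constant, then $d\ge\gamma$ by Lemma 5.1. If $S$ is constant, then $2^k\Pr(\mathcal E)\ge1$. In either case the right side is nonnegative, so the third opening adds no value. □

### 6.3. The Time Bound

**Proof of Proposition 2.2(ii).** Fix $q$ and take a formula $\psi$ with $n$ variables, for large $n$. Let $k$ be the least integer for which the construction is defined and $L\lfloor\log_2m!\rfloor\ge n$. By (5), $k\log_2k=(1+o(1))n$. Hence

$$
k!=2^{(1+o(1))n}\qquad\text{and}\qquad2^{O(k)}=2^{o(n)}.
$$

Embed both games using Lemma 4.1, with $F=16R^2+2^{k+1}$ and the same $\varepsilon=c^k/F$. Call the resulting clusters $\mathcal A$ and $\mathcal B$. Their probabilities have $O(k\log k)$ bits, and we can construct their tables in time $2^{O(k)}\mathrm{poly}(|\psi|)$. We may take $B=1/\beta$.

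If $\psi$ is unsatisfiable, Lemma 6.1 and (2) give $\phi_{\mathcal A}=\phi_{\mathcal B}$, so $\Delta=0$. If $\psi$ is satisfiable, the value functions differ by at least $\varepsilon\eta$ at some point of $[0,1/16]$, because neither equals $M$ on that interval. By (8) and the bound on $R$,

$$
\Delta\ge\beta(\varepsilon\eta)^2\ge R^{-8}2^{-O(k)}\ge k^{-16k}2^{-O(k)}\ge k^{-17k}
$$

for large $k$. Evaluating the three integrals in (7) to within $k^{-18k}$ determines $\Delta$ to within $4k^{-18k}$, which distinguishes the two cases.

An algorithm taking time $(k!)^{1-\zeta}\mathrm{poly}(I)$, where we may assume $\zeta<1$, would thus decide $q$-SAT in time $2^{(1-\zeta+o(1))n}$ for every $q$. This contradicts SETH. An algorithm taking time $(k!)^{o(1)}\mathrm{poly}(I)$ would decide 3-SAT in time $2^{o(n)}$, contradicting ETH. □

## 7. Conclusions

The number of states in a drilling cluster does not give a polynomial bound on the work needed to trace its value function. In the worst case, that work is governed by the number of drilling orders. Under SETH, the same is true of any method that evaluates the Whittle integral to high precision, so the exponent achieved by Brown and Smith's algorithm cannot be improved.

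These results are asymptotic and use carefully perturbed distributions. They do not conflict with the good performance observed for clusters of up to nine targets. When the frontier algorithm is slow, the grid calculation in §3 provides a valid bound at a predictable cost.

We have not resolved the following questions:

- Our embedding uses all three outcomes. What is the exact exponent in the wet-or-dry model of Bickel and Smith (2006)?
- The North Sea probabilities come from a sparse Bayesian network. Which network structures guarantee that the number of pieces is $2^{O(k)}$?
- Is the worst-case number of pieces within a factor $2^{O(k)}$ of $k!$?
- What is the best power of $1/h$ for computing the integral to accuracy $h$?

## Appendix A. General Clusters

Definition (1) also applies when each cluster is an arbitrary finite MDP with a retirement option. For explicitly listed MDPs, identity (7) gives a short proof of #P-hardness. We use two known devices: iterated tent maps (see, e.g., Telgarsky 2016) and the representation of a piecewise linear computation as a difference of convex functions (see, e.g., Zhang et al. 2018).

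**Proposition A.1 (Hardness for General Clusters).** *For each fixed rational $\delta\in(0,1)$, computing $W$ to within $2^{-b}$, with $b$ given in unary, is #P-hard under Turing reductions. This holds for two acyclic clusters with at most two actions per state besides retirement.*

**Proof.** Say that a pair of states $(x^+,x^-)$ *represents* $f$ with scale $D>0$ if

$$
f(M)=D\big(\phi(x^+,M)-\phi(x^-,M)\big)\qquad\text{on }[0,2].
$$

Until the last step, all actions will have rewards of at least 2, so continuing is optimal on $[0,2]$ whenever an action is available. A terminal state paired with itself represents zero. Paired with a state that pays 2 and then terminates, it represents $\beta M-2$. Swapping the states negates $f$, and changing $D$ multiplies it by a positive constant.

Suppose $(x_i^+,x_i^-)$ represents $f_i$ with scale $D_i$, for $i=1,2$. We can represent $\max\{f_1,f_2\}+a$, for any rational $a$, with scale $D=(D_1+D_2)/\delta$. Write $[x,x']$ for a transition to $x$ with probability $D_1/(D_1+D_2)$ and to $x'$ otherwise. The new state $x^-$ has one action, with transition $[x_1^-,x_2^-]$ and reward $2+|a|/D$. The new state $x^+$ has two actions, with transitions $[x_1^+,x_2^-]$ and $[x_1^-,x_2^+]$, each with reward $2+(|a|+a)/D$. Subtracting the two Bellman equations verifies the representation. We can thus form maxima, minima, and absolute values, and add constants.

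Given a formula $\psi$ in conjunctive normal form with $n$ variables, define

$$
z_1=2M-1,\qquad z_{i+1}=2|z_i|-1\quad(i=1,\dots,n).
$$

Divide $[0,1]$ into $2^n$ equal intervals. The signs of $z_1,\dots,z_n$ are constant inside each interval, and each sign sequence occurs once. We read these sequences as truth assignments. On each interval, $z_{n+1}$ runs linearly between $-1$ and $1$. Both $|z_i|$ and $1-|z_i|$ are at least $(1-|z_{i+1}|)/2$, so induction gives

$$
|z_i|\ge z_*\equiv2^{-n}(1-|z_{n+1}|)\qquad(i\le n).
$$

For clause $j$, let $e_j$ be the maximum of $z_i$ over its positive literals and $-z_i$ over its negative literals. Put

$$
f=\max\big\{0,\ \min\{z_*,\ \min_je_j\}\big\}.
$$

Then $f=z_*$ on the intervals that encode satisfying assignments, and $f=0$ on the other intervals. For $M>1$, we have $z_*<0$ and so $f=0$. Since $|z_*'|=2$ almost everywhere on $[0,1]$, we obtain $\int_0^2(f')^2\,dM=2^{2-n}\#\psi$, where $\#\psi$ is the number of satisfying assignments.

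Represent $f$ by $(x^+,x^-)$ with scale $D$. The construction uses polynomially many states. Scales are only added or multiplied by fixed rationals and powers of two of polynomial length, so all of the data have polynomial length.

Let $\mathcal A$ and $\mathcal B$ start in new states whose single actions lead to $x^+$ and $x^-$, respectively, each with reward $2-\delta\phi(x^+,2)$. This reward can be computed in polynomial time. Since $f(2)=0$, both initial states are indifferent to retirement at $M=2$. The value of continuing has slope at most $\delta$, so both continue for $M<2$ and retire for $M>2$. Therefore $\phi_{\mathcal A}-\phi_{\mathcal B}=\delta f/D$ on $[0,2]$, and (7) gives

$$
\Delta=(\delta/D)^2\,2^{2-n}\,\#\psi.
$$

Three integrals, each computed to polynomially many bits, thus determine $\#\psi$. Computing this count is #P-hard (Valiant 1979). □
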